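# Certification Limits of Deterministic Projection Methods for the Dual of Parametric Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** A strongly convex quadratic with Hessian $H$ is minimized over a closed convex set subject to $Ax=b$, and the number of iterations needed for a dual gap $\epsilon$ must be certified in advance. Richter, Jones and Morari certify about $2\sqrt{L^*\Delta_d^2/\epsilon}$ iterations for the fast gradient method, where $L^*=\|AH^{-1/2}\|^2$ and $\Delta_d$ bounds the initial distance to a Lagrange multiplier. We determine how far this bound can be lowered by deterministic methods that access the set through exact solutions of the inner problem with an arbitrary linear term. We give a method whose gap after $N$ inner solves is at most $\frac12L^*\Delta_d^2\sin^2\frac{\pi}{4N+2}$. Asymptotically, its iteration bound is 3.6 times smaller than theirs and 1.8 times smaller than that of the optimized gradient method. A family of polytopes shows that no method of this class has a better guarantee, provided the largest eigenvalue of $AH^{-1}A^T$ has multiplicity at least $2N+2$ and $\dim\ker A\ge 2N+1$. A second example shows that, in high dimension, the optimized gradient method cannot be improved if the certificate may use only $\Delta_d$ and the Lipschitz constant of the dual gradient.

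**Keywords** Certification · Lagrange Relaxation · Lower Complexity Bounds · Projection Methods

## 1 Introduction

**Motivation** An embedded solver is given a fixed number of iterations, and that number must suffice for every problem it will meet. Since the hardware is sized from this number, constant factors matter. It is therefore useful to know the smallest bound that can be certified from given data, and a method that attains it.

**Problem Setup and Previous Work** We consider the parametric program

$$f^*(b)\triangleq\min\ f(x)=\tfrac12x^THx+g^Tx\qquad\text{s.t. } Ax=b,\ \ x\in\mathbb X, \tag{1}$$

where $H\succ0$, $A\in\mathbb R^{m\times n}$ is nonzero, $\mathbb X\subseteq\mathbb R^n$ is nonempty, closed and convex, and $b$ ranges over a set $\mathbb B_c$. Richter et al (2013) relax the equality constraint and apply the fast gradient method to the dual. They certify the accuracy $\epsilon$ after

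$$\max\Big\{\Big\lceil 2\sqrt{L^*\Delta_d^2/\epsilon}-2\Big\rceil,0\Big\} \tag{2}$$

iterations. Here $\Delta_d$ is the worst case distance from the initial iterate to the set of Lagrange multipliers, and $L^*=\|AH^{-1/2}\|^2$ is the Lipschitz constant of their Theorem 7. They go on to examine whether a larger step size or a preconditioner can decrease (2).

We ask how small the bound can be over all methods built on the same inner solver. A natural candidate is the optimized gradient method, which is exactly optimal for black-box smooth convex minimization (Kim and Fessler 2016; Drori 2017). For (1), with the constant $L^*$, it turns out not to be optimal.

**Contribution and Outline** The table compares the guarantees after $N$ exact inner solves. The number $\theta_N\sim N/\sqrt2$ is defined in Section 2.

| Method | Dual gap divided by $L^*\Delta_d^2$ | Solves divided by $\sqrt{L^*\Delta_d^2/\epsilon}$, as $\epsilon\to0$ |
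|---|---|---|
| Fast gradient method, bound (2) | $4/(N+2)^2$ | $2$ |
| Optimized gradient method | $1/(2\theta_N^2)$ | $1$ |
| Algorithm 4.1 | $\frac12\sin^2\frac{\pi}{4N+2}$ | $\pi/(4\sqrt2)\approx0.555$ |

Section 2 reviews earlier work and Section 3 defines the class of methods. Section 4.1 proves the last row of the table. Section 4.2 gives a lower bound for deterministic methods that know $H$, $g$ and $A$ but see $\mathbb X$ only through the inner solver. It holds for all data with $\operatorname{rank}A\ge2N+2$ and $\dim\ker A\ge2N+1$, and it matches the last row when the $2N+2$ largest eigenvalues of $AH^{-1}A^T$ coincide. Section 4.3 shows, for normalized data, that it persists under Slater's condition and for a full-dimensional $\mathbb B_c$. Section 4.4 proves that the middle row becomes the exact limit in high dimension if $L^*$ is replaced by the smallest Lipschitz constant of the dual gradient. Section 4.5 treats preconditioning, and Section 5 lists open questions.

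## 2 Review and Related Work

**Lagrange Relaxation** The dual function of (1) is

$$d(\lambda;b)\triangleq\min_{x\in\mathbb X}f(x)+\lambda^T(Ax-b).$$

If $x^*(\lambda)$ denotes the minimizer, then $\nabla d(\lambda;b)=Ax^*(\lambda)-b$. A feasible $x^*$ is optimal, with Lagrange multiplier $\lambda^*$ and no duality gap, if and only if

$$(\nabla f(x^*)+A^T\lambda^*)^T(x-x^*)\ge0\qquad\text{for all }x\in\mathbb X. \tag{3}$$

We write $\sigma_1\ge\dots\ge\sigma_m$ for the eigenvalues of $W\triangleq AH^{-1}A^T$, so that $L^*=\sigma_1$. The smallest Lipschitz constant $L_d$ of $\nabla d$ satisfies $L_d\le L^*$. Equality holds if $x^*(\bar\lambda)\in\operatorname{int}\mathbb X$ for some $\bar\lambda$ (Richter et al 2013, Theorems 7 and 8).

**Optimized Gradient Method** Let $\theta_0=1$, let $\theta_i=\frac12\big(1+(1+4\theta_{i-1}^2)^{1/2}\big)$ for $0<i<N$, and let $\theta_N=\frac12\big(1+(1+8\theta_{N-1}^2)^{1/2}\big)$. With $N$ gradients and a Lipschitz constant $L$, the method of Kim and Fessler (2016, Theorem 2) guarantees a gap of at most $L\|\lambda_0-\lambda^*\|^2/(2\theta_N^2)$. Drori (2017) proved that this is optimal for general smooth convex functions under a value and gradient oracle. We use the following part of his proof, with indices shifted by one.

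**Lemma 1 (Drori 2017, Definition 3.2 and Lemma 3)** *For $N\ge1$ there are $\zeta_1>\dots>\zeta_{N+2}>0$ such that, with $\alpha_k=\sqrt{\zeta_k-\zeta_{k+1}}$,*

$$\sum_{k=1}^{N+1}\frac{\zeta_k^2}{\alpha_k^2}=1,\qquad \zeta_{N+1}-\frac{\alpha_{N+1}^2}{2}=\frac1{2\theta_N^2}.$$

**Related Work** Dual fast gradient methods are analyzed further by Beck and Teboulle (2014) and Patrinos and Bemporad (2014). Giselsson and Boyd (2015) use metrics that majorize $W$. Primal-dual methods with varying steps also reach the order $1/N^2$ under strong convexity (Chambolle and Pock 2011; Bredies and Sun 2016; Xu 2017), and Algorithm 4.1 takes the idea of growing dual steps from this line of work. Chari et al (2026) obtain the optimal leading constant of proximal splitting for a different criterion, the squared distance to the solution. Our upper bound is proved by summing optimality inequalities, as in performance estimation (Drori and Teboulle 2014). We know of no earlier bound on the dual gap of (1), in terms of $L^*\Delta_d^2$ alone, that improves on the optimized gradient method.

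As for lower bounds, Nemirovsky (1992) found the exact constant $1/(2(2N+1)^2)$ for unconstrained quadratics under a gradient oracle. Ouyang and Xu (2021) establish the order $1/N^2$ for affinely constrained strongly convex problems when $A$ is accessed through products. Woodworth and Srebro (2016) obtain tight orders for proximal oracles. None of these determines the constant when $A$ is known and $\mathbb X$ may be projected onto from any point. We use the resisting oracle technique of Nemirovsky and Yudin (1983). The new ingredient is a set whose projections from arbitrary points reveal only two new directions per call.

## 3 Definitions and Assumptions

**Definition 1 (Inner Oracle)** *For $c\in\mathbb R^n$, let $\mathcal O(c)\triangleq\arg\min_{x\in\mathbb X}f(x)+c^Tx$.*

This is the projection of $-H^{-1}(g+c)$ onto $\mathbb X$ in the norm induced by $H$. Dual gradient methods use only the calls $c=A^T\lambda$.

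**Definition 2 ($N$-Call Method)** *An $N$-call method is a deterministic rule that makes at most $N$ adaptive calls to $\mathcal O$ and returns some $\hat\lambda\in\mathbb R^m$. It may depend in any way on $H,g,A,b$, the initial iterate $\lambda_0$ and a radius $\Delta>0$. It has no other access to $\mathbb X$.*

**Definition 3 (Smallest Certifiable Gap)** *Fix $H,g,A,\lambda_0,\Delta$ and $b\in\operatorname{range}A$. Then*

$$\mathcal E_N\triangleq\inf_{N\text{-call methods}}\ \sup_{\mathbb X}\ f^*(b)-d(\hat\lambda;b),$$

*where $\mathbb X$ ranges over the closed convex sets for which (3) has a solution with $x^*$ feasible and $\|\lambda^*-\lambda_0\|\le\Delta$.*

**Assumption 1** *For every $b\in\mathbb B_c$, problem (1) is feasible, strong duality holds, and the set $\Lambda^*(b)$ of Lagrange multipliers is nonempty. For the chosen initialization $\lambda_0(b)$, the number $\Delta_d\triangleq\sup_{b\in\mathbb B_c}\operatorname{dist}(\lambda_0(b),\Lambda^*(b))$ is finite.*

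**Assumption 2** *The oracle $\mathcal O(c)$ can be evaluated exactly for every $c\in\mathbb R^n$.*

**Remark 1** Richter et al (2013) need exact solutions only for $c\in\operatorname{range}A^T$. In the usual cases the extra freedom costs nothing. For example, if $H$ is diagonal and $\mathbb X$ is a box, every call is one componentwise clipping.

## 4 Obtaining the Smallest Bound over All Methods

Throughout, $N\ge1$ and $\omega\triangleq\pi/(4N+2)$. The main result is proved in Sections 4.1 and 4.2.

**Theorem 1** *For all data in Definition 3,*

$$\mathcal E_N\le\tfrac12\,\sigma_1\Delta^2\sin^2\omega .$$

*If $\operatorname{rank}A\ge2N+2$ and $\dim\ker A\ge2N+1$, then*

$$\mathcal E_N\ge\tfrac12\,\sigma_{2N+2}\,\Delta^2\sin^2\omega .$$

*The lower bound holds even if $\mathbb X$ is restricted to polytopes with at most $2N+2$ vertices.*

Solving for $N$ gives the replacement for (2).

**Corollary 1** *Let $0<\epsilon<L^*\Delta_d^2/8$ and*

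$$N_\epsilon=\left\lceil\frac{\pi}{4\arcsin\sqrt{2\epsilon/(L^*\Delta_d^2)}}-\frac12\right\rceil .$$

*Under Assumptions 1 and 2, $N_\epsilon$ calls suffice for a dual gap of at most $\epsilon$ at every $b\in\mathbb B_c$. If $\sigma_{2N_\epsilon}=\sigma_1$ and $\dim\ker A\ge2N_\epsilon-1$, no method with fewer calls guarantees this for all sets $\mathbb X$ with the same bound $\Delta_d$.*

*Proof* The number $N_\epsilon\ge2$ is the least $N$ with $\frac12L^*\Delta_d^2\sin^2\omega\le\epsilon$. Apply the upper bound with $N=N_\epsilon$ and the lower bound with $N=N_\epsilon-1$. □

For $L^*\Delta_d^2/\epsilon=10^6$, the bound (2) equals 1998, whereas $N_\epsilon=555$.

### 4.1 A Method that Attains the Bound

The coefficients come from points that zigzag along the unit circle. Let

$$a_k=\begin{bmatrix}\cos2k\omega\\(-1)^k\sin2k\omega\end{bmatrix},\qquad p_k=a_k-a_{k-1},\qquad\gamma_k=\frac{\sin(2k-1)\omega}{\sin\omega},\qquad r_k=2\gamma_k\sin^2\omega .$$

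For $1\le k\le N$ we have $\gamma_k,r_k>0$. A bar denotes the mean of two consecutive terms, as in $\bar a_k=\frac12(a_{k-1}+a_k)$. We will use

$$p_k^T\bar a_k=0,\qquad -p_k^Ta_0=r_k,\qquad\tfrac12\|p_k\|^2=r_k\gamma_k,\qquad\sum_{k=1}^Nr_k=1-\sin\omega. \tag{4}$$

The first identity holds because $\|a_k\|=1$. The second is the formula for $\cos(2k-2)\omega-\cos2k\omega$, and the third follows from $a_k^Ta_{k-1}=\cos(4k-2)\omega$. The last follows by summing the second and using $2N\omega=\frac\pi2-\omega$.

**Algorithm 4.1**

**Require:** $N$, $\lambda_0\in\mathbb R^m$, $L\ge L^*$, $Y_0=0\in\mathbb R^{n\times2}$

1. **for** $k=1,\dots,N$ **do**
2. $\quad c_k=\gamma_k^{-1}\big(A^T\lambda_{k-1}+r_k^{-1}Y_{k-1}p_k\big)$
3. $\quad x_k=\mathcal O(c_k),\quad v_k=Ax_k-b$
4. $\quad\lambda_k=\lambda_{k-1}+(2\gamma_k/L)\,v_k$
5. $\quad Y_k=Y_{k-1}+\big(\nabla f(x_k)-A^Tv_k/L\big)p_k^T$
6. **end for**
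7. **return** $\hat\lambda=(\sin\omega)\lambda_N+\sum_{k=1}^Nr_k\bar\lambda_k$

If $A^T\lambda_k$ is updated along with $\lambda_k$, an iteration needs one inner solve and one product with each of $H$, $A$ and $A^T$. No factorization is required.

**Theorem 2** *Under Assumptions 1 and 2, for every $b\in\mathbb B_c$ and $\lambda^*\in\Lambda^*(b)$, Algorithm 4.1 satisfies*

$$f^*(b)-d(\hat\lambda;b)\le\tfrac12L\|\lambda_0-\lambda^*\|^2\sin^2\omega .$$

*Proof* Let $x^*$ solve (1). Since $L\ge\|AH^{-1/2}\|^2$, the matrix $B\triangleq H-A^TA/L$ is positive semidefinite. Put

$$s_k=x_k-x^*,\qquad\ell_k=\lambda_k-\lambda^*,\qquad S_k=\sum_{j=1}^ks_jp_j^T,$$

$$\nu^*=\nabla f(x^*)+A^T\lambda^*,\qquad\nu_k=\gamma_k(\nabla f(x_k)+c_k).$$

Lines 2, 4 and 5 and the third identity in (4) give $r_k\nu_k=\bar Y_kp_k+r_kA^T\bar\lambda_k$. Since $v_k=As_k$, line 5 also gives $Y_k=BS_k+\nabla f(x^*)(a_k-a_0)^T$. The first two identities in (4) then yield

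$$r_k(\nu_k-\nu^*)=B\bar S_kp_k+r_kA^T\bar\ell_k. \tag{5}$$

Fix any $x\in\mathbb X$ and put $s=x-x^*$ and $v=As$. By (3), $\nu^{*T}s\ge0$ and $\nu^{*T}s_k\ge0$. By optimality of $x_k$, $\nu_k^T(s-s_k)\ge0$. Hence $\nu^{*T}s\ge(\nu_k-\nu^*)^T(s_k-s)$ for every $k$. As $\sum_kr_k\le1$, equation (5) implies

$$\nu^{*T}s\ge\sum_{k=1}^N\big(B\bar S_kp_k+r_kA^T\bar\ell_k\big)^T(s_k-s). \tag{6}$$

Three of the resulting sums telescope:

$$\sum_ks_k^TB\bar S_kp_k=\tfrac12\operatorname{tr}(S_N^TBS_N),\qquad\sum_k\bar S_kp_k=S_Na_N,$$

$$\sum_kr_k\bar\ell_k^Tv_k=\tfrac12L\sin^2\omega\,\big(\|\ell_N\|^2-\|\ell_0\|^2\big).$$

The first uses $s_kp_k^T=S_k-S_{k-1}$. The second uses $S_ka_k-S_{k-1}a_{k-1}=\bar S_kp_k+s_kp_k^T\bar a_k$ and $p_k^T\bar a_k=0$. The third uses line 4. Moreover, line 7 and (4) give $\hat\lambda-\lambda^*-\sum_kr_k\bar\ell_k=(\sin\omega)\ell_N$.

Expanding the quadratic $f$ at $x^*$ and inserting (6), we obtain

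$$\begin{aligned}f(x)+\hat\lambda^T(Ax-b)-f^*(b)&=\nu^{*T}s+\tfrac12s^TBs+\tfrac1{2L}\|v\|^2+(\hat\lambda-\lambda^*)^Tv\\&\ge\tfrac12\big\|B^{1/2}(S_N-sa_N^T)\big\|_F^2+\tfrac1{2L}\big\|v+L(\sin\omega)\ell_N\big\|^2-\tfrac12L\|\ell_0\|^2\sin^2\omega,\end{aligned}$$

where $\|a_N\|=1$ was used. Drop the two squares and minimize over $x\in\mathbb X$. □

With $L=\sigma_1$, this is the first half of Theorem 1.

**Remark 2** Theorem 2 does not contradict Drori's bound. In general $c_k\notin\operatorname{range}A^T$, so the calls are not gradient evaluations of $d$. The proof also uses that $f$ is quadratic.

### 4.2 A Worst Case Polytope

We first normalize the problem. Let $x^\circ$ minimize $f$ on $\{x\mid Ax=b\}$, and choose $\lambda^\circ$ with $\nabla f(x^\circ)+A^T\lambda^\circ=0$. In the variable $y=H^{1/2}(x-x^\circ)$,

$$f(x)+\lambda^T(Ax-b)=f(x^\circ)+\tfrac12\|y\|^2+\mu(\lambda)^Ty,\qquad\mu(\lambda)\triangleq H^{-1/2}A^T(\lambda-\lambda^\circ). \tag{7}$$

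The equality constraint becomes $y\in\mathcal K\triangleq\ker AH^{-1/2}$, and $\mu(\lambda)\perp\mathcal K$ for every $\lambda$. A call to $\mathcal O$ is the Euclidean projection of a freely chosen point $q$ onto the image of $\mathbb X$. We now construct this image.

Fix $0<\eta<\omega$. For $0\le k\le N$, let

$$\phi_k=\tfrac\pi2-(2N-2k+1)\eta\in(0,\tfrac\pi2),\qquad t_k=1/\sin\phi_k .$$

For $1\le k\le N$, let

$$D_k=\sqrt{t_{k-1}t_k\sin2\eta},\qquad\rho_k=\frac{\cos(\phi_k-\eta)}{\cos\eta}.$$

Then $\rho_1>\dots>\rho_N>\rho_{N+1}\triangleq0$, and

$$D_k^2=\cot\phi_{k-1}-\cot\phi_k,\qquad\rho_kD_k^2=t_{k-1}-t_k,\qquad(1-\rho_k^2)D_k^2=2\tan\eta. \tag{8}$$

The first two identities are the difference formulas for the cotangent and the sine. The third follows from $\sin\phi_{k-1}\sin\phi_k=\cos^2\eta-\cos^2(\phi_k-\eta)$. Since $t_0>\cot\phi_0$, we can define $h>h'$ by

$$\tfrac12(h-h')^2=t_0-\cot\phi_0,\qquad h(h-h')=t_N+\sum_{k=1}^N\rho_k(1-\rho_k)D_k^2. \tag{9}$$

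Let $e_1,\dots,e_{N+1}\in\mathcal K^\perp$ and $u_0,\dots,u_N\in\mathcal K$ be orthonormal. Put

$$z_k=D_k\frac{\sqrt{t_{k-1}t_k}\,e_k+t_{k-1}u_k}{t_{k-1}+t_k}\quad(1\le k\le N),\qquad z_{N+1}=\sqrt{\tan\eta}\;e_{N+1}.$$

For $k\le N$, the point $z_k$ lies on the circle with diameter $[0,D_ku_k]$, that is,

$$z_k^T(D_ku_k-z_k)=0. \tag{10}$$

The polytope is spanned by two chains of points,

$$P_k=h'u_0+\sum_{1\le j<k}D_ju_j+z_k,\qquad Q_k=hu_0+\sum_{1\le j<k}\rho_jD_ju_j+\rho_kz_k,\qquad1\le k\le N+1 .$$

Let $\mathbb Y_k=\operatorname{conv}\{P_j,Q_j\mid j\le k\}$ and $\mathbb Y=\mathbb Y_{N+1}$. The right angles in (10) hide the later points from every projection.

**Lemma 2** *Let $1\le k\le N$, and let $q$ be orthogonal to $e_k,\dots,e_{N+1}$ and to $u_k,\dots,u_N$. Then $q$ has the same projection onto $\mathbb Y_k$ and onto $\mathbb Y$.*

*Proof* Let $y$ be the projection onto $\mathbb Y_k$. The component of $q-y$ in $\operatorname{span}\{e_k,u_k\}$ is a multiple of $z_k$, and $q-y$ is orthogonal to all $e_j,u_j$ with $j>k$.

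For $i>k$, the vector $P_i-P_k$ equals $D_ku_k-z_k$ plus a combination of such $e_j,u_j$. By (10), $(q-y)^T(P_i-P_k)=0$. Therefore

$$(q-y)^T(P_i-y)=(q-y)^T(P_k-y)\le0 .$$

The same argument applies to $Q_i-Q_k$, whose component in $\operatorname{span}\{e_k,u_k\}$ is $\rho_k(D_ku_k-z_k)$. So $y$ satisfies the projection inequality at every vertex of $\mathbb Y$. □

The next lemma identifies the solution and a multiplier.

**Lemma 3** *Let $y^*=Q_{N+1}\in\mathcal K$ and*

$$\mu^*=\frac{2(e_1+\dots+e_N)+\sqrt2\,e_{N+1}}{\sqrt{\sin2\eta}} .$$

*Then $(y^*+\mu^*)^T(y-y^*)\ge0$ for all $y\in\mathbb Y$, and*

$$\tfrac12\|y^*\|^2-\tfrac12\|P_{N+1}\|^2=\tfrac12\|\mu^*\|^2\sin^2\eta. \tag{11}$$

*Proof* Since $\mu^*\perp y^*$, we must check $y^{*T}(y^*-y)\le\mu^{*T}y$ at the vertices. It is trivial at $Q_{N+1}$. By (9),

$$y^{*T}(y^*-P_{N+1})=t_N=1/\cos\eta=\mu^{*T}P_{N+1}.$$

For $k\le N$, the second identity in (8) gives

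$$T_k\triangleq\rho_kD_k(D_k-u_k^Tz_k)+\sum_{j=k+1}^N\rho_jD_j^2=\frac{(t_{k-1}-t_k)t_k}{t_{k-1}+t_k}+t_k-t_N=\frac{2t_{k-1}t_k}{t_{k-1}+t_k}-t_N=\mu^{*T}z_k-t_N .$$

Hence $y^{*T}(y^*-P_k)=t_N+T_k=\mu^{*T}P_k$. Because the $\rho_j$ are positive and decreasing,

$$y^{*T}(y^*-Q_k)=\rho_k^2D_k(D_k-u_k^Tz_k)+\sum_{j=k+1}^N\rho_j^2D_j^2\le\rho_kT_k\le\rho_k\mu^{*T}z_k=\mu^{*T}Q_k .$$

This proves the first claim.

The left side of (11) equals $t_N-\frac12\|y^*-P_{N+1}\|^2$, that is,

$$t_N-\tfrac12(h-h')^2-\tfrac12\sum_{k=1}^N(1-\rho_k)^2D_k^2-\tfrac12\tan\eta .$$

Write $\frac12(1-\rho_k)^2=1-\rho_k-\frac12(1-\rho_k^2)$. By (8) and $\cot\phi_N=\tan\eta$,

$$\tfrac12\sum_{k=1}^N(1-\rho_k)^2D_k^2=\cot\phi_0-t_0+t_N-(N+1)\tan\eta .$$

With (9), the left side of (11) is therefore $(N+\frac12)\tan\eta$. Since $\|\mu^*\|^2=(4N+2)/\sin2\eta$, so is the right side. □

*Proof of the lower bound in Theorem 1* Let $\mathcal U$ be spanned by eigenvectors of $W$ for its $2N+2$ largest eigenvalues, which are positive. The space $\mathcal V=H^{-1/2}A^T\mathcal U\subseteq\mathcal K^\perp$ has dimension $2N+2$. Multiply all $P_k$, $Q_k$ and $\mu^*$ by the common factor that makes $\|\mu^*\|^2=\sigma_{2N+2}\Delta^2$. This preserves Lemmas 2 and 3.

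Fix a method. We may assume that it makes exactly $N$ calls. Choose a unit vector $u_0\in\mathcal K$. When the method asks for the projection of $q_k$, choose unit vectors

- $e_k\in\mathcal V$ orthogonal to $\mu(\lambda_0)$, $q_1,\dots,q_k$ and $e_1,\dots,e_{k-1}$;
- $u_k\in\mathcal K$ orthogonal to $q_1,\dots,q_k$ and $u_0,\dots,u_{k-1}$.

Each choice is subject to at most $2N$ linear conditions. Answer with the projection of $q_k$ onto $\mathbb Y_k$, which involves only vectors already chosen.

When the method returns $\hat\lambda$, choose a unit vector $e_{N+1}\in\mathcal V$ orthogonal to $\mu(\lambda_0)$, $q_1,\dots,q_N$ and $e_1,\dots,e_N$. Fix its sign so that $\mu(\hat\lambda)^Te_{N+1}\le0$. By Lemma 2, all answers were correct for $\mathbb X=x^\circ+H^{-1/2}\mathbb Y$.

Let $\xi\in\mathcal U$ solve $H^{-1/2}A^T\xi=\mu^*$, and put $\lambda^*=\lambda_0+\xi$. Then $\sigma_{2N+2}\|\xi\|^2\le\|\mu^*\|^2$, so $\|\xi\|\le\Delta$. We have $\mu(\lambda^*)=\mu(\lambda_0)+\mu^*$ and $\mu(\lambda_0)\perp\mathbb Y$. Lemma 3 thus shows that $y^*$ and $\lambda^*$ satisfy (3), and $f^*(b)=f(x^\circ)+\frac12\|y^*\|^2$.

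Finally, $P_{N+1}$ is a vector of $\mathcal K$ plus a positive multiple of $e_{N+1}$. Evaluating (7) there gives $d(\hat\lambda;b)\le f(x^\circ)+\frac12\|P_{N+1}\|^2$. By (11), the gap is at least $\frac12\sigma_{2N+2}\Delta^2\sin^2\eta$. Let $\eta\uparrow\omega$. □

### 4.3 Regular Instances with a Full-Dimensional Parameter Set

The polytope above has empty interior and was examined at a single parameter. Neither feature is essential.

**Theorem 3** *Let $H=I$, $g=0$, $A=[\,I_m\ \ 0\,]$ and $\lambda_0(b)\equiv0$, with $m\ge2N+2$ and $n\ge m+2N+1$. Let $\Delta>0$ and $0<\kappa<\frac12\sin^2\omega$. There is a ball $\mathbb B_c\subset\mathbb R^m$ of positive radius, centered at $0$, such that every $N$-call method admits a compact convex set $\mathbb X$ with the following properties:*

*(i) every $b\in\mathbb B_c$ has a feasible point in $\operatorname{int}\mathbb X$, and $\Delta_d\le\Delta$;*

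*(ii) $x^*(\bar\lambda)\in\operatorname{int}\mathbb X$ for some $\bar\lambda$, so that $L_d=L^*=1$;*

*(iii) the gap of the method at $b=0$ is at least $\kappa\Delta^2$.*

*Proof* At $b=0$ we have $y=x$ and $\mu(\lambda)=A^T\lambda$. Choose $\eta$ with $\frac12\sin^2\eta>\kappa$. Since $\mu(\lambda_0)=0$, we may instead keep all $e_k$ orthogonal to a fixed unit vector $e_0\in\mathcal K^\perp$.

Add the point $Te_0$ to every $\mathbb Y_k$. The proof of Lemma 2 is unchanged. The inequality in Lemma 3 holds with $\mu^*+\|y^*\|^2e_0/T$, which we write as $A^T\lambda^*$. Fix $T$ so large that $\frac12\|y^*\|^2-\frac12\|P_{N+1}\|^2>\kappa\|\lambda^*\|^2$.

For $0<\delta\le\frac12$, let $\mathbb X=\mathbb Y+\{x\mid\|x\|\le\delta\}$ and $\mathbb B_c=\{b\mid\|b\|\le\delta^2\}$. The projection of $q$ onto $\mathbb X$ is determined by $q$ and its projection onto $\mathbb Y$, so the resisting oracle still applies. The points $y^*+A^Tb$ and $Te_0$ are interior to $\mathbb X$. The former is feasible for $b$, so multipliers exist. The latter equals $x^*(\bar\lambda)$ for $A^T\bar\lambda=-Te_0$, which gives (ii).

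Let $(x,\lambda)$ be an optimal pair for some $b\in\mathbb B_c$. Put $\nu=x+A^T\lambda$ and $\nu^*=y^*+A^T\lambda^*$. Testing (3) on the ball of radius $\delta$ about $y^*$ gives $\nu^T(x-y^*)\le-\delta\|\nu\|$. Since $x$ is within $\delta$ of $\mathbb Y$, we also have $\nu^{*T}(x-y^*)\ge-\delta\|\nu^*\|$. Subtracting,

$$\|x-y^*\|^2+\delta\|\nu\|\le\delta\|\nu^*\|+\delta^2\|\lambda-\lambda^*\| .$$

Moreover,

$$\|\nu\|^2=\|x\|^2-\|b\|^2+\|\lambda+b\|^2\ge\|\lambda+b\|^2,\qquad\|\nu^*\|^2=\|y^*\|^2+\|\lambda^*\|^2 .$$

As $\delta\to0$, these relations show in turn that $\lambda$ stays bounded, that $x\to y^*$, and that $\|\lambda\|\le\|\lambda^*\|+o(1)$. The estimates are uniform in $b$ and in the choice of orthonormal vectors.

The gap at $b=0$ is thus at least $\frac12\|y^*\|^2-\frac12\|P_{N+1}\|^2-o(1)$. For small $\delta$ there is consequently a number $\Delta'>0$, independent of the method, such that $\Delta_d\le\Delta'$ and the gap is at least $\kappa\Delta'^2$. Scale $\mathbb X$ and $\mathbb B_c$ by $\Delta/\Delta'$. □

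### 4.4 Certificates Based on the Smallest Lipschitz Constant

For a dual gradient method, $L^*$ is merely an upper bound on $L_d$. One might hope that Theorem 2 also holds with $L_d$ in its place. The next theorem shows that the improvement over the optimized gradient method is then lost entirely.

**Theorem 4** *Let $m\ge2N+1$, $n\ge m+2N+1$, $L,\Delta>0$ and $\kappa<1/(2\theta_N^2)$. There are data $H=I$, $g$, $A$, $b=0$, $\lambda_0=0$ such that every $N$-call method admits a closed convex set $\mathbb X$ with $L_d\le L$, a Lagrange multiplier of norm at most $\Delta$, no duality gap, and*

$$f^*(0)-d(\hat\lambda;0)\ge\kappa L\Delta^2 .$$

*Proof* By scaling $A$, and scaling $\mathbb X$ together with $g$, it suffices to obtain $L_d\le1$ and a gap of at least $\kappa\|\lambda^*\|^2$, with $\|\lambda^*\|>0$ independent of the method. We combine Drori's coefficients with the right angles of (10).

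Take $\zeta_k,\alpha_k$ from Lemma 1. In $\mathbb R^{n-1}=\mathbb R^m\times\mathbb R^{n-m-1}$, let $e_1,\dots,e_{N+1}$ be orthonormal in the first factor and $u_1,\dots,u_N$ orthonormal in the second. Redefine

$$z_k=\alpha_k(e_k+u_k)\ \ (k\le N),\qquad z_{N+1}=\alpha_{N+1}e_{N+1},\qquad z_{N+2}=0,$$

$$P_k=\sum_{j\le\min\{k-1,N\}}2\alpha_ju_j+z_k\qquad(1\le k\le N+2).$$

Then (10) holds with $D_k=2\alpha_k$. For $w$ in the unit simplex of $\mathbb R^{N+2}$, put

$$P(w)=\sum_kw_kP_k,\qquad v(w)=\sum_{k\le N+1}w_k\alpha_ke_k,\qquad G(w)=\tfrac12\|v(w)\|^2+\zeta_1-\sum_{k\le N+1}w_k\zeta_k\ge0 .$$

The set $\mathbb C=\{(P(w),h)\mid w\text{ in the simplex},\ h\ge G(w)\}$ is closed and convex. For a small $\beta>0$, take

$$\mathbb X=\beta\mathbb C,\qquad g=(0,\dots,0,1/\beta)^T,\qquad A=\beta^{-1}[\,I_m\ \ 0\,].$$

At $x=\beta(P(w),h)$ we have $Ax=v(w)$, and $f$ increases with $h\ge0$. Hence

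$$d(\lambda;0)=\min_w\ \Phi(w)+\lambda^Tv(w),\qquad\Phi(w)=G(w)+\tfrac12\beta^2\big(G(w)^2+\|P(w)\|^2\big).$$

The function $\Phi-\frac12\|v\|^2$ is convex on the simplex. The minimizers for $\lambda$ and $\lambda'$ therefore satisfy $\|v-v'\|^2\le(\lambda'-\lambda)^T(v-v')$, so $L_d\le1$.

The only weight with $v(w)=0$ is the last vertex $w^*$. There, $\partial_k\Phi-\partial_{N+2}\Phi=-\zeta_k+O(\beta^2)$ for $k\le N+1$. Let $\lambda^*\in\operatorname{span}\{e_k\}$ be the vector for which $\alpha_ke_k^T\lambda^*$ cancels this difference for every $k$. Then $w^*$ minimizes $\Phi+\lambda^{*T}v$, so $\lambda^*$ is a multiplier with no duality gap. By Lemma 1, $\|\lambda^*\|^2=1+O(\beta^2)$. This norm does not depend on the orthonormal vectors.

After scaling, an oracle call projects some point $(q,\tau)$ onto $\mathbb C$. The result is $(P(w),\max\{G(w),\tau\})$, where $w$ minimizes the differentiable convex function

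$$\Psi(w)=\tfrac12\|P(w)-q\|^2+\tfrac12\big(G(w)-\tau\big)_+^2$$

over the simplex. Suppose $k\le N$ and $q$ is orthogonal to all $e_j,u_j$ with $j\ge k$. Let $w$ minimize $\Psi$ over the face spanned by the first $k$ vertices. For $i>k$ we have $(P(w)-q)^T(P_i-P_k)=0$, as in Lemma 2. Thus

$$\partial_i\Psi(w)-\partial_k\Psi(w)\ge\big(G(w)-\tau\big)_+\big(\zeta_k-\zeta_{k+1}-w_k\alpha_k^2\big)\ge0 .$$

So $w$ is optimal over the whole simplex, and the answer involves only the $e_j,u_j$ with $j\le k$.

Now run the resisting oracle of Section 4.2, without $u_0$ and $\mu(\lambda_0)$. The assumed dimensions suffice, and we end with $\hat\lambda^Te_{N+1}\le0$. Evaluating the Lagrangian at vertex $N+1$ shows that the gap is at least

$$\zeta_{N+1}-\tfrac12\alpha_{N+1}^2-O(\beta^2)=\frac1{2\theta_N^2}-O(\beta^2).$$

Choose $\beta$ small enough. □

Together with the guarantee of Kim and Fessler (2016), this makes $L_d\Delta^2/(2\theta_N^2)$ the exact limit in high dimension for certificates based on $L_d$ and $\Delta$ alone. The two constants thus carry different information, and the corresponding limits differ asymptotically by the factor $32/\pi^2$.

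### 4.5 Preconditioning of the Dual Problem

An invertible preconditioner $C$ replaces $(A,b)$ by $(C^TA,C^Tb)$ and leaves $\mathcal O$ unchanged. Definition 2 therefore covers every preconditioner computed from $H$, $g$ and $A$, even one that changes between iterations. Let $A$ have full row rank $m\ge2N+2$, and let $n\ge m+2N+1$. Theorem 1 then has two consequences.

First, suppose that only the Euclidean radius $\Delta_d$ is known. Then no preconditioner lowers the guarantee of Algorithm 4.1 by more than the factor $\sigma_1/\sigma_{2N+2}$. Richter et al (2013, Section 4.3) observed that a tractable relaxation of the preconditioner design promises no gain. The present limit applies to all $N$-call methods.

Second, suppose that the initial distance is bounded by $\Delta_W$ in the norm $\|\lambda\|_W=(\lambda^TW\lambda)^{1/2}$. The choice $C=W^{-1/2}$ (cf. Giselsson and Boyd 2015) makes all eigenvalues equal to one, so the two bounds in Theorem 1 coincide. For every such $(H,g,A)$, the smallest certifiable gap is then exactly $\frac12\Delta_W^2\sin^2\omega$.

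## 5 Discussion

The lower bounds concern deterministic methods that see $\mathbb X$ only through projections, in dimensions that grow with $N$. They do not restrict a certificate that exploits the explicit description of a particular set. It is open whether the constant $\frac12\sin^2\omega$ remains optimal for a known box when products with $A$ and $A^T$ are counted instead.

Theorems 1 and 4 treat certificates based on $L^*$ alone and on $L_d$ alone. We do not know the exact limit when both are known and $L_d<L^*$, nor the exact value of $\mathcal E_N$ when $\sigma_{2N+2}<\sigma_1$. Finally, Algorithm 4.1 needs $N$ in advance and exact inner solutions. The first requirement is natural in certification, but the effect of inexact solutions remains to be quantified.
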